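# The Number of Link Functions in Nonlinear Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear Fréchet regression minimizes an expected squared distance under a separable weight that has one link function per covariate. We ask how many links are needed to recover the conditional Fréchet mean when the covariates in the weight may be transformed. In a Hilbert space the answer is the affine dimension of the range of the regression function, which can be infinite for a single covariate. On spheres and projective spaces with typical noise, the answer is topological. Every injective regression function of $p$ covariates can be approximated uniformly with $p+1$ links, whatever the dimension of the response, and $p$ links can fail. Exact recovery on $S^r$ takes $r$ or $r+1$ links. For a surjective regression function it takes the embedding dimension of the response space or one more, and we give the criterion that decides between the two. Finally, the model with two links is dense in total variation, so no goodness-of-fit test can refute it.

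## 1. Introduction

### 1.1 Related work and goals

Directions, rotations and shapes cannot be added, so a regression for such responses must be expressed through a distance. Petersen and Müller (2019) did this by minimizing an expected squared distance under a weight that is linear in the covariates. Lin and Chen (2024) made the weight nonlinear by attaching a link function to each covariate. They also allowed a covariate to be replaced by a transformation of it, and they described the resulting regression functions in a Hilbert space.

Richer weights have also been studied. Bhattacharjee, Li and Xue (2023) recover the conditional Fréchet mean with a universal kernel, which amounts to infinitely many links. Kim, Chen and Dubey (2025) approximate it in probability by a linear Fréchet regression on the last layer of a neural network. To our knowledge, the least number of links has not been studied outside Hilbert spaces. We address three questions:

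1. How many links are needed to approximate the regression function uniformly?
2. How many are needed to recover it exactly?
3. Can data refute a model with a given number of links?

Several ideas come from elsewhere. Our completeness conditions resemble those of instrumental variable regression (Newey and Powell, 2003), where completeness is known to be generic (Andrews, 2017). Zhou et al. (2019) used the embedding dimension to constrain continuous encodings of rotations. The spectrum of the squared distance kernel was studied on spheres by Kroshnin, Stepanov and Trevisan (2022), and on real projective spaces by Ma and Stepanov (2024). The step from density to untestability follows Bahadur and Savage (1956) and Romano (2004).

### 1.2 Problem setup

Let $Y$ take values in a compact metric space $(\Omega,d)$, and let $X$ have support $\mathcal X=[0,1]^p$, mean $\mu$ and covariance $\Sigma$. Write
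$$F_x(\omega)=E[d^2(Y,\omega)\mid X=x],\qquad F=E[F_X],\qquad m(x)=\arg\min_{\omega}F_x(\omega).$$
A *weight with $k$ links* is
$$s(X,x)=1+\sum_{j=1}^k t_j(X)f_j(x),$$
where the transformations $t_j$ are bounded with $E[t_j(X)]=0$, and the links $f_j$ are continuous. The basic weight of Lin and Chen has $k=p$ and $t(X)=X-\mu$. With $G_t=E[t(X)F_X]$ and $G=(G_{t_1},\dots,G_{t_k})^T$, the nonlinear Fréchet regression (NLFR) at $x$ minimizes
$$L_x=E[s(X,x)d^2(Y,\cdot)]=F+f(x)^TG. \tag{1.1}$$

For $c>0$, we say that $H$ has a *$c$-minimum at $z$* if $H(\omega)\ge H(z)+c\,d^2(\omega,z)$ for all $\omega$. This is the growth condition behind parametric rates in Fréchet regression. We define two numbers, which satisfy $k_{\rm ap}\le k_{\rm ex}$.

> *The approximate link number $k_{\rm ap}$ is the least $k$ such that, for every $\varepsilon>0$, some weight with $k$ links puts all minimizers of $L_x$ within $\varepsilon$ of $m(x)$, for all $x$.*
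>
> *The exact link number $k_{\rm ex}$ is the least $k$ such that, for some weight with $k$ links and some $c>0$, $L_x$ has a $c$-minimum at $m(x)$ for all $x$.*

### 1.3 Article structure

Section 2 starts from the Euclidean case and then gives the representation theorems and examples. Section 3 treats model checking, and Section 4 concludes. The regularity conditions and all proofs are in the Supplementary Materials.

## 2. Link numbers of nonlinear Fréchet regression

### 2.1 The Euclidean case

When the minimization is over a Hilbert space, the minimizer of (1.1) is
$$E[Y]+\sum_{j=1}^k f_j(x)E[t_j(X)Y],$$
as in Theorem 2.1 of Lin and Chen (2024). The fit therefore lies in a $k$-dimensional affine subspace.

Affine independence survives small perturbations, so $k_{\rm ap}$ is at least the dimension of the affine hull of $m(\mathcal X)$. Taking both $t$ and $f$ to be the whitened coordinates of $m$ attains this dimension when it is finite. Hence
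$$k_{\rm ap}=k_{\rm ex}=\dim\operatorname{aff}m(\mathcal X). \tag{2.1}$$

### 2.2 Approximate representation

Let $\mathcal V$ be the linear space of all functions $G_t+\text{constant}$. In a Hilbert space it contains only affine functions, but elsewhere it can be much larger. Condition C1 requires continuity and a unique conditional mean. The completeness conditions C2 and C3 require $\mathcal V$ to be dense in $C(\Omega)$ and $C^2(\Omega)$, respectively. Section 2.4 verifies them.

**Theorem 2.1.** *Suppose that C1 holds.*

*(i) Assume C2. Let $m=h\circ g$, where $g:\mathcal X\to\mathbb R^l$ is continuous and $h:g(\mathcal X)\to\Omega$ is a uniform limit of continuous injections. Then $k_{\rm ap}\le l+1$, and the links can be taken to be $(1,g)$. In particular,*
$$k_{\rm ap}\le p+1$$
*if $m$ is injective, or if $\Omega$ is a smooth manifold of dimension at least $2p+1$.*

*(ii) If $m$ is injective on a closed ball $B\subset\mathcal X$ with center $x_0$, then $k_{\rm ap}\ge p$. If also*
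$$F(m(x_0))>\max_{x\in\partial B}F(m(x)), \tag{2.2}$$
*then $k_{\rm ap}\ge p+1$.*

Thus one link per covariate can be too few, while one additional constant link is enough. The weight with links $(1,x)$ is affine in $x$, so in a Hilbert space it would give only affine fits. For a single-index function $h(\beta^T(x-\mu))$ on a manifold of dimension at least three, two links suffice under C2.

### 2.3 Exact representation

Now let $\Omega$ be a closed connected Riemannian manifold of dimension $r$. Let $e$ be the least dimension of a Euclidean space in which $\Omega$ embeds smoothly, not necessarily isometrically.

**Theorem 2.2.** *Suppose that C1 and C3 hold.*

*(i) We have $k_{\rm ex}\le e+1$. If $\Omega$ is a sphere, then $k_{\rm ex}\le r+1$.*

*(ii) If $m$ is onto, then $k_{\rm ex}$ is the least $k$ for which*
$$F=\Phi\circ J$$
*with a $C^2$ embedding $J:\Omega\to\mathbb R^k$ and a strongly convex $\Phi:\mathbb R^k\to\mathbb R$. In particular, $k_{\rm ex}\in\{e,e+1\}$, and its value depends only on the marginal law of $Y$.*

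*(iii) If $m$ is onto, $F$ is constant and $\Omega$ is not diffeomorphic to a sphere, then $k_{\rm ex}=e+1$.*

Under C3 the functions $F_x$ span an infinite-dimensional space, so no weight with finitely many links reproduces them. The theorem shows that a few links nevertheless reproduce all their minimizers.

### 2.4 Spheres and projective spaces

From here on, $\Omega$ is a round sphere or a projective space with its standard metric, of dimension $r\ge2$. This covers directions, axes, rotations in $SO(3)=\mathbb RP^3$ and Kendall's planar shapes.

Fix the law of $X$ and any nonconstant continuous $m:\mathcal X\to\Omega$. Let $\mathcal Q_m$ be the set of continuous families $x\mapsto q_x\in C^\infty(\Omega)$ of positive conditional densities such that, for some $c>0$, each $F_x$ has a $c$-minimum at $m(x)$. Give it the topology of uniform convergence of all derivatives in $y$. It is a nonempty Baire space. A property holds for *typical noise* if it holds on a countable intersection of dense open subsets of $\mathcal Q_m$.

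**Theorem 2.3.** *(i) For typical noise, C1–C3 hold and $k_{\rm ex}\ge r$.*

*(ii) For every $N$, some member of $\mathcal Q_m$ has $k_{\rm ap}>N$.*

*(iii) Let $f:\mathcal X\to\mathbb R^p$ be continuous, with $E[f(X)]=0$ and $E[(X-\mu)f(X)^T]=I$. Let $m=h\circ f$, where $h$ is any smooth embedding of a neighborhood of $f(\mathcal X)$ into $\Omega$. Then the weight $1+(X-\mu)^Tf(x)$ is exact for some member of $\mathcal Q_m$.*

Part (ii) shows that completeness cannot be dropped from the upper bounds. Part (iii) applies to $f(x)=\Sigma^{-1}(x-\mu)$, so every smoothly embedded arc on a sphere is a correctly specified *linear* Fréchet regression for some noise law.

**Corollary 2.1.** *For typical noise, the following hold.*

*(i) If $r\ge2p+1$, then $k_{\rm ap}\le p+1$.*

*(ii) If $m$ is injective, then $k_{\rm ap}\in\{p,p+1\}$. The value $p+1$ is typical on a nonempty open subset of $\mathcal Q_m$.*

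*(iii) On $S^r$, $k_{\rm ex}\in\{r,r+1\}$.*

Completeness also holds for standard error laws. Scale $\Omega$ to diameter $\pi$, fix $\kappa>0$, and let
$$q_x(y)\propto\exp\{\kappa\cos d(m(x),y)\}. \tag{2.3}$$
This is the von Mises–Fisher law on spheres and the Watson law on projective spaces.

**Theorem 2.4.** *Model (2.3) satisfies C1 with regression function $m$. It satisfies C3 if no nonzero real-analytic function on $\Omega$ vanishes on $m(\mathcal X)$.*

*Example 1.* Take the curve $x\mapsto(\exp(\theta_1x),\dots,\exp(\theta_rx))$, where the $\theta_i>0$ are rationally independent. In $\mathbb R^r$ it has $k_{\rm ap}=r$ by (2.1). Read in stereographic coordinates on $S^r$, with noise (2.3), it has $k_{\rm ap}\le2$ for every $r$.

*Example 2.* For $SO(3)$ we have $e=5$ (Hantzsche, 1938; Wall, 1965). A surjective regression function with noise (2.3) therefore needs five or six links for exact recovery. Both values occur, and six are needed when $Y$ is marginally uniform.

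## 3. Model checking

For bounded Euclidean responses, a model with $k$ links can be tested. By (2.1), it forces $\operatorname{Cov}(Y,\phi(X))$ to have rank at most $k$ for every vector of bounded functions $\phi$. On spheres and projective spaces, already two links leave no testable restriction.

Let $\mathcal H_k$ be the set of laws of $(X,Y)$, as in Section 1.2, that satisfy C1 and $k_{\rm ex}\le k$.

**Theorem 3.1.** *Every law on $\mathcal X\times\Omega$ with a joint density is a total variation limit of laws in $\mathcal H_2$. For $p\ge2$, the exact weights of these laws can be chosen in the coordinatewise form*
$$1+t_1(X^{(1)})f_1(x)+t_2(X^{(2)})f_2(x)$$
*with polynomials $t_1,t_2$. Consequently, at every sample size, a level-$\alpha$ test of $\mathcal H_2$ has power at most $\alpha$ against every law with a density. The density statement is false for $\mathcal H_1$.*

## 4. Conclusions and future works

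The number of links in an NLFR is a linear dimension in a Hilbert space and a topological one under completeness. Approximation is governed by the dimension of the covariates, and exact recovery by the response manifold.

These are population results. The transformations depend on the law, they may involve all covariates in Theorems 2.1 and 2.2, and we give no bound on their size. The cost of learning them from data remains open. So does the question of whether the criterion in Theorem 2.2(ii) gives the value $e$ for a generic $F$ on every projective space.

## Supplementary Materials

### S.1 Regularity conditions and lemmas

**C1.** $F_x(\omega)$ has a version that is continuous in $(x,\omega)$ and has a unique minimizer $m(x)$ for each $x$. Then $m$ is continuous.

**C2.** $\mathcal V$ is dense in $C(\Omega)$.

**C3.** $\Omega$ is a closed connected Riemannian manifold, $x\mapsto F_x$ is continuous into $C^2(\Omega)$, and $\mathcal V$ is dense in $C^2(\Omega)$. This implies C2.

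We write $\simeq$ for equality up to a term that does not depend on $\omega$. On a closed manifold we use three elementary facts.

**(a)** An embedding $\iota$ of $\Omega$ into a Euclidean space is bi-Lipschitz. If $|\iota|=1$, then $-\iota(z)^T\iota\simeq\frac12|\iota-\iota(z)|^2$ has a $c$-minimum at $z$, with $c$ independent of $z$.

**(b)** If $\nabla H(z)=0$, then $|H(\omega)-H(z)|\le\frac12\|H\|_{C^2}d^2(\omega,z)$. This is Taylor's formula along a shortest geodesic.

**(c)** Let $H_0\in C^2$ have a $c$-minimum at $z_0$. If $H$ is $C^2$-close to $H_0$ and has a critical point $z$ close to $z_0$, then $H$ has a $c/2$-minimum at $z$. Indeed, $\nabla^2H\ge cI$ on a small fixed convex ball around $z_0$. Outside that ball, the required inequality holds for $(H_0,z_0)$ with a positive margin.

**Lemma S.1.** *Let $H\in C^2(\Omega)$, and let $J:\Omega\to\mathbb R^k$ be a $C^2$ immersion. Suppose that $u$ is bounded and that $H+u(z)^TJ$ has a $c$-minimum at $z$ for every $z$. Then, for every $(\tilde H,\tilde J)$ sufficiently $C^2$-close to $(H,J)$, there is a continuous $\tilde u$ such that $\tilde H+\tilde u(z)^T\tilde J$ has a $c/4$-minimum at $z$ for every $z$.*

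*Proof.* The maps $v\mapsto\nabla(v^T\tilde J)(z)$ are onto $T_z\Omega$, with uniformly bounded right inverses. So a uniformly small correction $v(z)$ makes $z$ a critical point of $\tilde H+(u(z)+v(z))^T\tilde J$. Applying (b) to its difference from $H+u(z)^TJ$ shows that $z$ is a $c/2$-minimum.

To obtain continuity, fix $z_0$. For $z$ near $z_0$, add to $u(z_0)+v(z_0)$ the least-norm correction that makes $z$ critical. This coefficient is continuous in $z$ and gives a $c/4$-minimum by (c). The coefficients giving a $c/4$-minimum at $z$ form a convex set, so a partition of unity joins these local choices. ∎

On a sphere or projective space, let $dy$ be normalized volume and put $D\phi(\omega)=\int d^2(y,\omega)\phi(y)\,dy$.

**Lemma S.2.** *The operator $D$ is a nonzero scalar on each Laplace eigenspace, and it is a topological isomorphism of $C^\infty(\Omega)$.*

*Proof.* Scale the diameter to $\pi$ and put $v=\sin^2(d/2)$. We use the following standard facts (see Gangolli, 1967). Under $dy$, the variable $v$ has a Beta$(a,b)$ law for some $a,b>0$. The Laplace eigenvalues are $j(j+a+b-1)$, and the zonal functions are the Jacobi polynomials $Z_j$ of this law, with $Z_j(0)=1$. A kernel $\varphi(v)$ acts on the $j$th eigenspace as the scalar $E[\varphi(v)Z_j(v)]$.

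For smooth $\varphi$, Rodrigues' formula gives this scalar as
$$\frac{(-1)^j}{(a)_jB(a,b)}\int_0^1\varphi^{(j)}(v)\,v^{a+j-1}(1-v)^{b+j-1}\,dv, \tag{S.1}$$
where $(a)_j$ is the rising factorial. Now
$$d^2=4\arcsin^2\sqrt v=\sum_{i\ge1}\frac{2\cdot4^i}{i^2\binom{2i}{i}}\,v^i$$
converges uniformly, with coefficients at least $2/i^2$. By (S.1), all nonzero contributions to the $j$th eigenvalue $\lambda_j$ of $D$ have the same sign. For $j\ge1$, keeping only the term $i=j^2$ gives
$$|\lambda_j|\ge\frac2{i^2}\,\frac{(b)_j}{(a)_j}\,\frac{(a)_i}{(a+b)_i}\prod_{\nu=0}^{j-1}\frac{i-\nu}{a+b+i+\nu}\ge c\,j^{-4-a-b},$$
since the product has a positive limit. Also $\lambda_0>0$, and the $\lambda_j$ are bounded. Smooth functions are exactly those with rapidly decreasing eigenfunction expansions, so the lemma follows. ∎

Put $R\psi=D^{-1}(\psi-\int\psi)$. Then $\int R\psi=0$ and $DR\psi\simeq\psi$. For small $\eta>0$, the density $1+\eta R\psi$ thus has Fréchet function $\simeq\eta\psi$. By (a), any smooth embedding $\iota$ of $\Omega$ into a unit sphere gives a member of $\mathcal Q_m$:
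$$q_x^\iota=1-\eta\,\iota(m(x))^TR\iota. \tag{S.2}$$

By (b), $\mathcal Q_m$ is open in the closed affine subspace of $C(\mathcal X,C^\infty(\Omega))$ defined by
$$\int q_x=1,\qquad\nabla(Dq_x)(m(x))=0\qquad\text{for all }x. \tag{S.3}$$
Hence it is a Baire space.

**Lemma S.3.** *Let $h$ smoothly embed a neighborhood of a compact set $C\subset\mathbb R^l$ into $\Omega$. There are smooth $\xi:\Omega\to\mathbb R^l$ and $\rho:\Omega\to\mathbb R$, and $c>0$, such that $|\xi-u|^2+\rho$ has a $c$-minimum at $h(u)$ for all $u\in C$.*

*Proof.* Choose a smooth $\xi$ with $\xi(h(u))=u$ on $C$. Take a smooth Euclidean embedding $\iota$ of $\Omega$, and a smooth compactly supported $\bar h$ on $\mathbb R^l$ that equals $\iota\circ h$ on $C$. Put $\rho=|\iota-\bar h\circ\xi|^2$. Then $|\xi-u|^2+\rho$ vanishes at $h(u)$, and
$$|\iota(\omega)-\iota(h(u))|\le\sqrt{\rho(\omega)}+\operatorname{Lip}(\bar h)\,|\xi(\omega)-u|.$$
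Now use (a). ∎

### S.2 Proof of Theorem 2.1

(i) Put $C=g(\mathcal X)$ and take a continuous injection $h_0:C\to\Omega$ within $\varepsilon/2$ of $h$. By Tietze's theorem, $h_0^{-1}$ extends to a continuous $\xi:\Omega\to\mathbb R^l$. Let $\rho$ be the distance to $h_0(C)$.

For $u\in C$, the nonnegative function $H_u=|\xi-u|^2+\rho$ vanishes only at $h_0(u)$. By compactness, there is $\delta>0$ such that $H_u(\omega)\ge3\delta$ whenever $d(\omega,h_0(u))\ge\varepsilon/2$.

By C2, choose $G_{t_0},G_{t_1},\dots,G_{t_l}$ that approximate, up to constants,
$$|\xi|^2+\rho-F,\quad -2\xi_1,\ \dots,\ -2\xi_l.$$
With links $(1,g)$ and close enough approximations, $L_x$ is within $\delta$ of $H_{g(x)}$ up to a constant, for all $x$. Its minimizers satisfy $H_{g(x)}\le2\delta$, so they lie within $\varepsilon$ of $m(x)$.

The particular cases follow with $g(x)=x$. The second uses Whitney's theorem that embeddings are dense when the target has dimension at least $2p+1$.

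(ii) Choose coordinates in which $B$ is the unit ball and $x_0=0$. Suppose that $k\le p$ links achieve error $\varepsilon$, and pad $f$ with zeros so that it maps into $\mathbb R^p$.

If $f(x)=f(x')$, then $d(m(x),m(x'))\le2\varepsilon$. For small $\varepsilon$ and $x,x'\in B$, injectivity then forces $|x-x'|<1$. Hence
$$x\mapsto f(x)-f(-\tau x),\qquad x\in\partial B,\quad0\le\tau\le1,$$
is a homotopy of nonvanishing maps. At $\tau=1$ the map is odd, so by Borsuk's theorem it is not null-homotopic in $\mathbb R^p\setminus\{0\}$. Therefore $f(x)-f(0)$ takes every direction as $x$ ranges over $\partial B$. This forces $k=p$.

It also gives $x\in\partial B$ and $\tau\in[0,1)$ with $f(0)=\tau f(x)$, so that
$$L_0=(1-\tau)F+\tau L_x. \tag{S.4}$$
Let $\omega_0$ minimize $L_0$, and let $\omega_1$ minimize $L_x$. Then $L_0(\omega_0)\le L_0(\omega_1)$ and $L_x(\omega_0)\ge L_x(\omega_1)$, so $F(\omega_0)\le F(\omega_1)$. For small $\varepsilon$ this contradicts (2.2). ∎

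### S.3 Proof of Theorem 2.2

(i) Take an embedding $\iota:\Omega\to S^e$, or a diffeomorphism onto $S^r$ if $\Omega$ is a sphere. By (a), Lemma S.1 applies to $(H,J)=(0,\iota)$. By C3, we can take $\tilde J\simeq G$ close to $\iota$. Take $\tilde H=\eta F$ with small $\eta>0$. The links $f=\eta^{-1}\tilde u\circ m$ are then exact.

(ii) Suppose that $F=\Phi\circ J$, and let $-u(z)$ be a subgradient of $\Phi$ at $J(z)$. These subgradients are bounded. By strong convexity and (a), $F+u(z)^TJ$ has a $c$-minimum at $z$, with $c$ independent of $z$. Lemma S.1, with $\tilde H=F$ and $\tilde J\simeq G$, gives $k_{\rm ex}\le k$.

Conversely, take an exact weight with $k$ links. For each $z$, choose $x$ with $m(x)=z$ and put $u(z)=f(x)$. Then
$$F(\omega)\ge F(z)-u(z)^T\{G(\omega)-G(z)\}+c\,d^2(\omega,z). \tag{S.5}$$
Adding the same inequality with $z$ and $\omega$ exchanged gives
$$\{u(z)-u(\omega)\}^T\{G(\omega)-G(z)\}\ge2c\,d^2(\omega,z).$$
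Since $u$ is bounded, $|G(\omega)-G(z)|\ge c'd^2(\omega,z)$ for some $c'>0$. In particular, $G$ is injective.

If the differential of $G$ at $z$ annihilated a unit vector $v$, Taylor's formula would give
$$G(\exp_z(\tau v))-G(\exp_z(-\tau v))=o(\tau^2),$$
because the quadratic terms cancel. This contradicts the lower bound $4c'\tau^2$. So $G$ is a $C^2$ embedding, and smoothing it shows that $k\ge e$.

Finally, put $c''=c/\operatorname{Lip}(G)^2$ and
$$\Phi(w)=\sup_z\big[F(z)-u(z)^T\{w-G(z)\}+c''|w-G(z)|^2\big].$$
This function is finite and strongly convex, and (S.5) gives $\Phi\circ G=F$.

(iii) Continue with an exact weight with $k$ links, and subtract a constant vector from $G$ so that $\int G=0$. Since $F$ is constant, (S.5) shows that $u(z)$ is orthogonal to the tangent space of $G(\Omega)$ at $G(z)$. Integrating (S.5) over $\omega$ gives $u(z)^TG(z)<0$. So $G(z)$ is nonzero and not tangent, and $G/|G|$ is an immersion.

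If $G(\omega)=\lambda G(z)$ with $\lambda\ge1$, then $u(z)^T\{G(\omega)-G(z)\}\le0$, and (S.5) forces $\omega=z$. Thus $G/|G|$ embeds $\Omega$ in $S^{k-1}$. As $\Omega$ is not a sphere, the image omits a point. Stereographic projection gives $k-1\ge e$. ∎

### S.4 Proofs of Theorem 2.3 and Corollary 2.1

*Part (i), completeness.* Condition C1 and the continuity in C3 hold throughout $\mathcal Q_m$. For smooth $\psi$ and $\varepsilon>0$, the set of $q$ with $\operatorname{dist}_{C^2}(\psi,\mathcal V)<\varepsilon$ is open. By separability, it suffices to show that this set is dense.

Choose $x_1,x_2$ with $m(x_1)\ne m(x_2)$. Split $\psi=\psi_1+\psi_2$ smoothly, with $\psi_i$ vanishing near $m(x_i)$. In the $\delta$-neighborhood $U_i$ of $x_i$, take disjoint closed balls $A_i,A_i'\subset\mathcal X$. Take a continuous $a_i:\mathcal X\to[0,1]$ that is supported in $U_i$, equals $1$ on $A_i$ and equals $0$ on $A_i'$. Given $q$, define
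$$\tilde q_x=q_x+\eta\sum_{i=1}^2a_i(x)R\psi_i,\qquad t=\sum_{i=1}^2\left\{\frac{1_{A_i}}{P(X\in A_i)}-\frac{1_{A_i'}}{P(X\in A_i')}\right\}.$$

For small $\delta$, the family $\tilde q$ satisfies (S.3). It tends to $q$ as $\eta\to0$, uniformly in $\delta$. Under $\tilde q$ we have $\tilde G_t\simeq G_t+\eta\psi$. Since $x\mapsto F_x$ is continuous, $G_t\to0$ in $C^2$ as $\delta\to0$. Choosing first $\eta$ and then $\delta$, and using the transformation $t/\eta$, proves density.

*Part (i), lower bound.* Let $\mathcal A_N$ consist of those $q$ that admit centered $t_1,\dots,t_{r-1}$, bounded by $N$, with the following property: for each $z\in m(\mathcal X)$, some $F+u^TG$ with $|u|\le N$ has a $1/N$-minimum at $z$. These sets cover $\{k_{\rm ex}<r\}$. Each is closed, by weak-star compactness of the transformations and compactness of the coefficients $u$. We show that each has empty interior.

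Given $q$, take a fine partition of unity $\chi_1,\dots,\chi_l$ on $\mathcal X$, points $x_i\in\operatorname{supp}\chi_i$, and a fixed smooth embedding $\iota$. Put
$$\phi=(Dq_{x_1},\dots,Dq_{x_l},\iota):\Omega\to\mathbb R^K.$$
For $\tilde\phi$ near $\phi$ in $C^\infty$, let $b(x)=(\chi(x),v(x))$, where $v(x)$ is the least-norm vector making $m(x)$ a critical point of $b(x)^T\tilde\phi$. Then
$$\tilde q_x=1+b(x)^TR\tilde\phi$$
satisfies (S.3). Since $RDq_{x_i}=q_{x_i}-1$, this family is as close to $q$ as we wish when the partition is fine and $\tilde\phi$ is close to $\phi$.

Under $\tilde q$, fix any $r-1$ transformations. All resulting objectives are $\simeq w^T\tilde\phi$, with $w$ in a single $r$-dimensional subspace $W\subset\mathbb R^K$. If one of them has a strict minimum at $z$, then its $w$ is nonzero, so the linear map
$$W\to T_z\Omega,\qquad w\mapsto\nabla(w^T\tilde\phi)(z),$$
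is singular. For fixed $W$, this is one nontrivial polynomial equation in the $rK$ entries of $\nabla\tilde\phi(z)$.

The subspaces $W$ form a Grassmannian of dimension $r(K-r)$. The set $m(\mathcal X)$ is infinite, so we can take $M>r(K-r)$ distinct points $z_i$ in it. The tuples $(\nabla\tilde\phi(z_i))_{i\le M}$ satisfying all $M$ equations for some $W$ form a semialgebraic set of dimension at most
$$r(K-r)+M(rK-1)<MrK.$$
An arbitrarily small perturbation of $\phi$ avoids this set, and then $\tilde q\notin\mathcal A_N$.

*Part (ii).* We may assume $N\ge2r$. Embed $\Omega$ in $S^{N+1}\subset\mathbb R^{N+2}$. A diffeomorphism of this sphere can move finitely many distinct points to any distinct positions. So we can choose the embedding $\iota$ such that $\iota(m(\mathcal X))$ comes within $1/4$ of every unit vector. Take the law (S.2).

With $N$ links, all objectives are $\simeq w^T\iota$ with $w$ in a subspace of dimension at most $N+1$. Take a unit vector $v$ orthogonal to that subspace, and $x$ with $|\iota(m(x))-v|\le1/4$. If $L_x$ has $w=0$, every point is a minimizer. Otherwise each minimizer $\omega$ has $\iota(\omega)$ within $1/4$ of $-w/|w|$, so
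$$|\iota(\omega)-\iota(m(x))|\ge\sqrt2-1/2.$$
In both cases the error is bounded below, independently of the weight.

*Part (iii).* Apply Lemma S.3 with $C=f(\mathcal X)$, and put
$$q_x=1+\eta R\{|\xi|^2+\rho-2f(x)^T\xi\}.$$
For small $\eta>0$, this belongs to $\mathcal Q_m$. Its conditional Fréchet function has the form $F_x=A+f(x)^TB$. The moment conditions give $F=A$ and $G=B$, so $L_x=F_x$. ∎

*Proof of Corollary 2.1.* Only the second sentence of (ii) remains. Condition (2.2) is open in $q$, so one example suffices.

Choose a ball $B$ whose center $x_0$ is not an atom of $X$. Choose an embedding $\iota$ into a sphere that sends $m(x_0)$ to the south pole. Compose it with conformal dilations that fix the poles and push all other points toward the north pole. Since $m$ is injective, both $E[\iota(m(X))]$ and $\iota(m(\partial B))$ approach the north pole. Under (S.2),
$$F\simeq-\eta\,E[\iota(m(X))]^T\iota,$$
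so (2.2) eventually holds. ∎

### S.5 Proof of Theorem 2.4 and details of the examples

Let $q(z,y)$ be the density (2.3) centered at $z$, and let $Q$ be its integral operator. Put $\Lambda(z,\omega)=\int q(z,y)d^2(y,\omega)\,dy$. We first use a familiar symmetrization (compare Le, 1998). An isometry exchanging $z$ and $\omega\ne z$ gives
$$\Lambda(z,\omega)-\Lambda(z,z)=\frac12\int\{q(z,y)-q(\omega,y)\}\{d^2(y,\omega)-d^2(y,z)\}\,dy>0.$$
This proves C1.

The kernel $\cos d$ is an affine function of the first zonal function, so $q$ is analytic. Locally choose isometries $\gamma_\omega$, analytic in $\omega$, that send a fixed $\omega_0$ to $\omega$. Then
$$\Lambda(z,\omega)=\int q(z,\gamma_\omega y)\,d^2(y,\omega_0)\,dy$$
is jointly analytic. Formula (S.1), with $\varphi(v)=\exp(-2\kappa v)$, shows that $Q$ is nonzero on every eigenspace.

Let $T\in C^2(\Omega)^*$ annihilate $\mathcal V$. Then $E[t(X)T(F_X)]=0$ for all centered $t$, so $T(F_x)$ is constant in $x$. The analytic function $z\mapsto T(\Lambda(z,\cdot))$ is thus constant on $m(\mathcal X)$, and hence on $\Omega$.

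Integrating it against a nonconstant eigenfunction $\phi$ gives $T(DQ\phi)=0$, so $T(\phi)=0$. Also $T(1)=0$. The eigenfunctions span a dense subspace of $C^2(\Omega)$, so $T=0$. The Hahn–Banach theorem gives C3. ∎

*Example 1.* An analytic function that vanishes on the arc vanishes along the curve for all real $x$. Expand it at the origin of the chart and let $x\to-\infty$. Distinct monomials have distinct exponential rates, so the slowest-decaying nonzero one cannot cancel. The function is therefore zero, and Theorems 2.4 and 2.1 apply.

*Example 2.* Identify $[0,1]^3$ with a closed ball, and let $m$ be the exponential map of that ball onto $SO(3)$, injective on its interior. By pulling back, we can give $m(X)$ any positive smooth density $\phi$. Then $F=DQ\phi$.

The choice $\phi=1$ gives six links by Theorem 2.2(iii). For five, take a smooth embedding $J$ into $\mathbb R^5$ and a finite sum of eigenfunctions $\tilde H$ that is $C^2$-close to $|J|^2$. For small $\eta>0$, some positive density $\phi$ gives $F\simeq\eta\tilde H$. Now apply C3 and Lemma S.1, with $H=|J|^2$ and $u(z)=-2J(z)$.

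### S.6 Proof of Theorem 3.1

*Step 1: reduction to a curve.* Approximate the joint density in $L^1$ by
$$\sum_{i=1}^Nw_i1_{A_i}(x)q_i(y),$$
where $N\ge2$, the cubes $A_i$ partition $\mathcal X$, the $w_i$ are positive, and the $q_i$ are smooth positive densities. From now on, $X$ has the resulting marginal law.

Let $z_i$ minimize $Dq_i$. By (a), subtracting a small positive multiple of $\iota(z_i)^TR\iota$ from $q_i$ makes $z_i$ a $c$-minimum. Moving the $q_i$ by small isometries makes the $z_i$ distinct. Since $r\ge2$, there is a smooth embedding $h:\mathbb R\to\Omega$ with $h(i)=z_i$.

Take continuous cutoffs $0\le\chi_i\le1$, supported in the interior of $A_i$ and equal to $1$ on a slightly smaller cube. Take a continuous $g:\mathcal X\to\mathbb R$ equal to $i$ on $\operatorname{supp}\chi_i$, and put $m=h\circ g$. Then
$$q_x=\sum_i\chi_i(x)q_i+\Big\{1-\sum_i\chi_i(x)\Big\}q_x^\iota$$
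belongs to $\mathcal Q_m$, and its joint law is as close to the given one as we wish.

*Step 2: two exact links.* The family $q_x$ is a finite sum of products $b_l(x)\phi_l(y)$. Choose linearly independent polynomials $t_1,t_2$ that are orthogonal in $L^2(P_X)$ to $1$ and to every $b_l$. These are finitely many constraints, so for $p\ge2$ we may take $t_j$ to depend on $x^{(j)}$ alone. Then $G_{t_1}=G_{t_2}=0$.

Take $\xi,\rho$ from Lemma S.3 with $C=g(\mathcal X)$, and put
$$\psi_1=\xi^2+\rho-F,\qquad\psi_2=-2\xi.$$
Split $\psi_j=\psi_{j1}+\psi_{j2}$ smoothly, with $\psi_{ji}$ vanishing near $z_i$. The polynomials $1,t_1,t_2$ are linearly independent on every open set. So there are continuous $a_{ji}$, supported in $\{\chi_i=1\}$, with
$$E[a_{ji}(X)]=0,\qquad E[t_l(X)a_{ji}(X)]=\delta_{lj}.$$

Define
$$\tilde q_x=q_x+\eta\sum_{i,j=1}^2a_{ji}(x)R\psi_{ji}.$$
This family satisfies (S.3), so it lies in $\mathcal Q_m$ for small $\eta>0$. The function $F$ is unchanged, while $\tilde G_{t_j}\simeq\eta\psi_j$. The links $f=(1,g)/\eta$ give
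$$L_x\simeq\{\xi-g(x)\}^2+\rho,$$
which has a $c$-minimum at $m(x)$. Letting $\eta\to0$ proves density.

The statement about tests follows from $\|P^n-\tilde P^n\|_{TV}\le n\|P-\tilde P\|_{TV}$.

*Step 3: one link is not enough.* For a law in $\mathcal H_1$, the function $F$ takes each value at most twice on $m(\mathcal X)$. Indeed, among any three link values, two satisfy $f(x)=\tau f(x')$ with $\tau\in[0,1]$. Then $L_x=(1-\tau)F+\tau L_{x'}$, as in (S.4). If $F(m(x))=F(m(x'))$, it follows that $m(x')$ minimizes $L_x$, so $m(x)=m(x')$.

Take smooth functions $0\le b_i\le1$, $i=1,2,3$, supported in disjoint closed balls, with $b_i=1$ at a single point $z_i$. Put $b=b_1+b_2+b_3$. Let $X$ be uniform, cut $\mathcal X$ into three equal slabs, and give $Y$ the density $1+\eta R(b-2b_i)$ on the $i$th slab. Under this law $P$, the conditional mean on that slab is $z_i$, and $F\simeq\eta b/3$.

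Suppose that $P_\nu\in\mathcal H_1$ tends to $P$ in total variation. The marginal Fréchet functions $F^{(\nu)}$ tend to $F$ uniformly. The regression function $m_\nu$ minimizes the bounded risk $E[d^2(Y,\cdot(X))]$ under $P_\nu$, so its excess risk under $P$ tends to zero. Hence the distance from each $z_i$ to $m_\nu(\mathcal X)$ tends to zero.

The set $m_\nu(\mathcal X)$ is path connected. For large $\nu$, it therefore contains a point in each of the three balls at which $F^{(\nu)}=(\min F+\max F)/2$. This contradicts the first paragraph of this step. ∎
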